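\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bM}{\mathbf M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}

\title{\textbf{Pinned Scans: A Short Proof of Quadratic Refinement\\ with Affine Symplectic Maps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refining a trajectory in closed loop requires control of linearization errors that pass through nonsmooth feedback. The main theorem of HamiFormer (Huang et al., 2026) provides this control for Parallel Local Affine Scan (PLAS): the scan has a unique branch-consistent fixed point, and one refinement reduces a small anchor error to a constant times its square. We give a short proof of the full theorem. A scan whose affine models have the right values on the exact rollout reproduces that rollout, whatever their slopes. The tangents used by PLAS miss these values by a Taylor remainder, and the scan is Lipschitz in its coefficients. The argument needs no implicit function theorem, no derivative of the implicit step, and no edge-by-edge error estimate. It also covers approximate Hessians.
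\end{abstract}

\section{Introduction}

Implicit integrators solve a nonlinear equation at every physical step. HamiFormer \cite{huang} replaces these equations by their linearizations at cached anchors. Its solver, PLAS, passes each resulting candidate through a residual correction, a router, and a recurrent memory before taking the next step. The completed trajectory supplies new anchors. The main theoretical result of that paper, its Theorem~2, states that this refinement converges quadratically although the feedback is only locally Lipschitz.

The proof in \cite{huang} compares each affine map with the exact implicit map \emph{at the computed predecessor}. It must therefore construct the implicit map, bound its second derivative, and identify the affine map as its tangent. The remainder at each edge depends on the errors at earlier edges, so these quantities are estimated together by induction.

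We make the comparison \emph{on the exact rollout}, through a \textbf{pinned scan}. Translate each tangent, keeping its slope, until it has the correct value on the exact rollout. The translated scan returns that rollout with no error. Each translation is a Taylor remainder of the explicit Hamiltonian vector field and does not depend on the computed trajectory. Undoing all the translations costs one Lipschitz estimate.

This paper contains the following:
\begin{itemize}
\item A short proof of Theorem~2 of \cite{huang}, including existence, uniqueness, self-consistency, and the quadratic bound for both outputs.
\item The corresponding bound for approximate Hessians, obtained by changing one line.
\item For completeness, proofs of the warm-start tracking clause and of the companion Theorem~1 of \cite{huang}. The main theorem no longer depends on the latter.
\end{itemize}

\section{Related Work}

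\noindent\textbf{Hamiltonian propagation.}
PLAS, both theorems below, and the tracking proposition are due to Huang et al.\ \cite{huang}. Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know. Deducing symplecticity from the symmetric Hessian of a mixed-variable generating function is classical \cite[Chapter~VI]{hlw}, and we follow that route for Theorem~\ref{thm:affine}.

\medskip\noindent\textbf{Parallel Newton methods.}
DEER evaluates nonlinear recurrences by Newton's method and converges quadratically \cite{lim}. Later analyses give horizon-independent constants \cite{nguyen} and rates for approximate Jacobians \cite{tanoh}. These rate results assume a Lipschitz Jacobian for the whole transition, which the feedback in PLAS need not have. Gonzalez et al.\ \cite{gonzalez} observe that DEER still reaches the exact trajectory when its Jacobians are replaced by arbitrary matrices. We use the same freedom of slope to obtain a rate.

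\medskip\noindent\textbf{Rates from perturbation bounds.}
Taking the Taylor remainder at the solution is standard in the analysis of Newton's method. Robinson \cite{robinson} derives convergence rates from the stability of subproblems under perturbation. The same principle underlies Newton's method for generalized equations, which leaves the nonsmooth part unlinearized \cite{josephy,dontchev}. Our proof is an instance of this principle, but uses no theorem from that theory: a scan is a finite composition of explicit maps, so its stability can be seen directly.

\section{Pinned Scans}

Bold letters denote lists over the edges $k=1,\dots,L$. We use Euclidean and operator norms on each edge, the maximum over edges for a list, and the sum of the two norms for a pair of lists. Other norms change only the constants.

\subsection{States and affine propagation}

Fix a step $h>0$ and a $C^2$ Hamiltonian $H$ on $\mathbb R^{2m}$. Put $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ and $f=hJ\nabla H=(hH_p,-hH_q)$. Symplectic Euler links a predecessor $z=(q,p)$ to a candidate $w=(Q,P)$ through the mixed coordinate $v=(q,P)$:
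\begin{equation}
 w=z+f(v).
 \label{eq:se}
\end{equation}
PLAS replaces $f$ by its tangent at an anchor $a=(\bar q,\bar P)$:
\begin{equation}
 w=z+f(a)+Df(a)(v-a).
 \label{eq:plas}
\end{equation}

To recover the matrix form used in \cite{huang}, set $U=hH_{qq}(a)$, $B=I+hH_{qp}(a)$, $V=hH_{pp}(a)$, $z_a=(\bar q,\bar P+hH_q(a))$, and $z_{a,+}=z_a+f(a)$. In the increments $(\delta q,\delta p)=z-z_a$ and $(\delta Q,\delta P)=w-z_{a,+}$, Eq.~\eqref{eq:plas} reads
\begin{equation}
 \begin{bmatrix}\delta p\\ \delta Q\end{bmatrix}
 =\begin{bmatrix}U&B\\B^\top&V\end{bmatrix}
 \begin{bmatrix}\delta q\\ \delta P\end{bmatrix}.
 \label{eq:symmetric}
\end{equation}
When $B$ is invertible, solving the first row for $\delta P$ gives $w=Az+b$, where
\[
 A=\begin{bmatrix}B^\top-VB^{-1}U&VB^{-1}\\-B^{-1}U&B^{-1}\end{bmatrix},
 \qquad b=z_{a,+}-Az_a.
\]

\subsection{Mixed-state feedback and regularity}

Fix the denoising condition $y$, the diffusion outputs, the initial state $z_0$, and the initial memory $\mu_0$. Together, the residual, router, and memory updates form maps
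\begin{equation}
 (z_k,\mu_k)=G_k(w_k,z_{k-1},\mu_{k-1}).
 \label{eq:feedback}
\end{equation}
The memory may store the entire past, so Eq.~\eqref{eq:feedback} allows any causal dependence. Anchors affect it only through the candidates.

Given anchors $\ba=(a_k)$, a scan alternates Eq.~\eqref{eq:plas}, which produces $w_k$ from $z_{k-1}$ and $a_k$, with Eq.~\eqref{eq:feedback}. Writing $v_k=(q_{k-1},P_k)$, its outputs are the next anchors and the trajectory:
\[
 \cR_y(\ba)=\bv,\qquad \cC_y(\ba)=\bz.
\]
The position in $a_1$ is always $q_0$. Omitting this constant entry, as \cite{huang} does, changes no distance.

Equation~\eqref{eq:se} may have several solutions, so each edge has a prescribed \emph{branch}: a set of pairs $(z,w)$ containing at most one solution $w$ for each $z$. The \emph{exact rollout} alternates Eq.~\eqref{eq:se}, solved on these branches, with Eq.~\eqref{eq:feedback}. We mark its variables with a star and define $\ba^*=\bv^*$. As in \cite[Appendix~A.2]{huang}, it is \emph{regular} if it exists, $B$ is invertible at every $a_k^*$, and every $G_k$ is Lipschitz near $(w_k^*,z_{k-1}^*,\mu_{k-1}^*)$. A fixed point of $\cR_y$ is \emph{branch-consistent} if the pairs $(z_{k-1},w_k)$ of its scan lie on the branches.

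\subsection{Offsets and slopes}

Any affine model of $f$ at edge $k$ is determined by its slope $M_k$ and by the offset $c_k$ by which it misses $f$ at $a_k^*$. Let $\Phi(\bc,\bM)=(\bv,\bz)$ be the output of the scan that alternates
\begin{equation}
 w_k=z_{k-1}+f(a_k^*)+c_k+M_k(v_k-a_k^*)
 \label{eq:model}
\end{equation}
with Eq.~\eqref{eq:feedback}. We call this scan \emph{pinned} when $\bc=\mathbf 0$. Substitution shows that PLAS is the case
\begin{equation}
 M_k=Df(a_k),\qquad c_k=f(a_k)+M_k(a_k^*-a_k)-f(a_k^*).
 \label{eq:offset}
\end{equation}

\subsection{Theoretical properties}

The theorems are numbered as in \cite{huang}. Appendix~\ref{app:proofs} proves them independently of each other.

\begin{theorem}[Symplecticity and local accuracy]
\label{thm:affine}
Let $H\in C^2$ and let $B$ be invertible at the anchor. Then $A^\top JA=J$. If $H\in C^3$, the local solution map $F_h$ of Eq.~\eqref{eq:se} with $F_h(z_a)=z_{a,+}$ satisfies $F_h(z)=Az+b+O(\norm{z-z_a}^2)$. If $H$ is quadratic, the remainder vanishes identically.
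\end{theorem}

\begin{theorem}[Self-consistency and quadratic refinement]
\label{thm:main}
Suppose that the exact rollout is regular and that $\nabla^2H$ is locally Lipschitz, as it is when $H\in C^3$. Then $\ba^*$ is the unique branch-consistent fixed point of $\cR_y$. At any fixed point, the candidates solve Eq.~\eqref{eq:se} from their mixed predecessors. There is $C_L<\infty$ such that, for all $\ba$ near $\ba^*$, the scan is defined and
\begin{equation}
 \norm{\cR_y(\ba)-\ba^*}+\norm{\cC_y(\ba)-\cC_y(\ba^*)}\le C_L\norm{\ba-\ba^*}^2.
 \label{eq:quadratic}
\end{equation}
Repeated refinement from nearby anchors therefore converges quadratically to $\ba^*$.
\end{theorem}

The statement in \cite{huang} also asserts, under additional uniformity conditions, that one refinement per denoising step tracks the moving fixed point. Appendix~\ref{app:tracking} proves this under the same conditions.

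\section{Comparison and Example}

\subsection{Comparison with the original proof}

Table~\ref{tab:compare} lists what each proof of Theorem~\ref{thm:main} uses. The saving comes from Eq.~\eqref{eq:offset}, which contains neither a computed state nor an implicitly defined map. All $L$ offsets can be bounded before the scan starts. As in \cite{huang}, the result is local and the constant may grow exponentially with $L$.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Task & Huang et al.\ \cite[Appendices~A.1--A.2]{huang} & Pinned scan\\
\midrule
One step & Implicit function theorem and second-derivative bounds for the implicit map & One linear system\\ \addlinespace
Remainder & Tangency at $z_a$ (Theorem~\ref{thm:affine}) and a bound on the distance from $z_a$ to the computed predecessor & Taylor's bound for $f$ between $a_k$ and $a_k^*$\\ \addlinespace
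Whole window & Joint induction on remainders and on candidate, state, and memory errors & Composition of Lipschitz maps\\ \addlinespace
Fixed-point existence & A separate induction & The case $\ba=\ba^*$ of the same argument\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{A one-edge example}

Take $m=L=h=1$, $H=qp^2$, $z_0=(0,0)$, and the branch $P>-1/2$, so that $a_1^*=(0,0)$. The anchor $(0,t)$ has offset $(0,t^2)$ and slope $\operatorname{diag}(2t,-2t)$. Equation~\eqref{eq:model} gives
\[
 Q_1=0,\qquad P_1=\frac{t^2}{1+2t}.
\]
The first-order slope error only rescales the second-order offset, and the exponent in Eq.~\eqref{eq:quadratic} is attained. With feedback $z_1=(Q_1,|P_1|^\alpha)$, the trajectory error has order $|t|^{2\alpha}$. Thus Eq.~\eqref{eq:quadratic} holds for the nondifferentiable feedback with $\alpha=1$ and fails for $0<\alpha<1$.

\section{Conclusion}

A PLAS scan differs by second-order offsets from a pinned scan, which is exact. Lipschitz dependence on these offsets gives quadratic refinement. Feedback that jumps on the exact rollout, such as a hard tree split at its threshold, lies outside the hypotheses both here and in \cite{huang}.

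\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}

\section{Proofs and Their Scope}
\label{app:proofs}

\subsection{Symplecticity and local accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Take two solutions of Eq.~\eqref{eq:symmetric} and mark the second with primes. The matrix in that equation is symmetric, so $\delta p\cdot\delta q'+\delta Q\cdot\delta P'=\delta q\cdot\delta p'+\delta P\cdot\delta Q'$. Rearranging gives
\[
 \delta Q\cdot\delta P'-\delta P\cdot\delta Q'=\delta q\cdot\delta p'-\delta p\cdot\delta q'.
\]
The two input increments are arbitrary, so this is $A^\top JA=J$.

Define $S(v)=(q,P+hH_q(v))$ and $T(v)=(q+hH_p(v),P)$. Equation~\eqref{eq:se} says that $z=S(v)$ and $w=T(v)$. Equation~\eqref{eq:plas} says the same with $S$ and $T$ replaced by their tangents at $a$. We have $\det DS(a)=\det B\ne0$. For $H\in C^3$, the inverse function theorem therefore makes $F_h=T\circ S^{-1}$ a $C^2$ map near $S(a)=z_a$. By the chain rule its tangent there is $Az+b$, and Taylor's theorem gives the remainder. For quadratic $H$, the map $f$ is affine and Eqs.~\eqref{eq:se} and~\eqref{eq:plas} coincide.
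\end{proof}

\subsection{Fixed points and quadratic refinement}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation~\eqref{eq:model} is a linear system for $w_k$ with matrix $I-M_k\operatorname{diag}(0,I)$. At $M_k^*=Df(a_k^*)$ this matrix is $\left[\begin{smallmatrix}I&-V\\0&B\end{smallmatrix}\right]$, which is invertible. For $M_k$ near $M_k^*$, the system thus has exactly one solution, and Cramer's rule makes it a smooth function of $(z_{k-1},c_k,M_k)$.

\emph{Pinned scans are exact.} Since $v_k^*=a_k^*$, the exact rollout satisfies Eq.~\eqref{eq:model} with $c_k=0$ and any $M_k$. Each step has only one solution, so the pinned scan is the exact rollout:
\begin{equation}
 \Phi(\mathbf 0,\bM)=(\ba^*,\bz^*)\qquad\text{for all $\bM$ near $\bM^*$.}
 \label{eq:pinned}
\end{equation}

\emph{PLAS is nearly pinned.} The map $\Phi$ is composed of $L$ linear solves and $L$ feedback maps. Each is Lipschitz near the argument it receives at $(\mathbf 0,\bM^*)$, because that scan is the exact rollout. Hence $\Phi$ is defined and $\Lambda$-Lipschitz near $(\mathbf 0,\bM^*)$ for some $\Lambda>0$. Let $\kappa>0$ be a Lipschitz constant for $Df$ on small balls around the $a_k^*$. For $\ba$ near $\ba^*$, the coefficients in Eq.~\eqref{eq:offset} satisfy $\norm{\bM-\bM^*}\le\kappa\norm{\ba-\ba^*}$ and, by Taylor's theorem, $\norm{\bc}\le\frac\kappa2\norm{\ba-\ba^*}^2$. Equation~\eqref{eq:pinned} now gives
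\begin{equation}
 \norm{\cR_y(\ba)-\ba^*}+\norm{\cC_y(\ba)-\bz^*}
 =\norm{\Phi(\bc,\bM)-\Phi(\mathbf 0,\bM)}
 \le\Lambda\norm{\bc}
 \le\frac{\Lambda\kappa}{2}\norm{\ba-\ba^*}^2.
 \label{eq:chain}
\end{equation}

\emph{Fixed points.} At $\ba=\ba^*$ the scan is pinned. So $\ba^*$ is a branch-consistent fixed point, $\cC_y(\ba^*)=\bz^*$, and Eq.~\eqref{eq:chain} is Eq.~\eqref{eq:quadratic} with $C_L=\Lambda\kappa/2$. Conversely, any fixed point $\ba$ has $v_k=a_k$, which turns Eq.~\eqref{eq:plas} into Eq.~\eqref{eq:se}. If it is branch-consistent, its scan follows the rule that defines the exact rollout, and so $\ba=\bv=\ba^*$.

Finally, Eq.~\eqref{eq:quadratic} shows that $\cR_y$ preserves every sufficiently small ball around $\ba^*$ with radius less than $1/C_L$. In such a ball, the error $e_j$ after $j$ refinements satisfies $C_Le_j\le(C_Le_0)^{2^j}\to0$.
\end{proof}

\paragraph{Approximate Hessians.}
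The lagged and diagonal--low-rank variants in \cite{huang} keep the value $f(a_k)$ but use an approximate slope $M_k$. Suppose that $\norm{M_k-Df(a_k)}\le\epsilon$ for all $k$, and put $e=\norm{\ba-\ba^*}$. The formula for $c_k$ in Eq.~\eqref{eq:offset} still applies and gives $\norm{\bc}\le\epsilon e+\kappa e^2/2$. For small $\epsilon$ and $e$, the left side of Eq.~\eqref{eq:chain} for such a variant is therefore at most $\Lambda(\epsilon e+\kappa e^2/2)$. Bounds of this form are known for differentiable recurrences \cite{tanoh}.

\subsection{Warm-start tracking}
\label{app:tracking}

This last step is the usual contraction argument, essentially as in \cite[Appendix~A.4]{huang}.

\begin{proposition}[Warm-start tracking]
Let $\ba^*(y)$ be a continuous family of fixed points. Suppose that some $r>0$ and $\rho\in(0,1)$, independent of $y$, satisfy
\begin{equation}
 \norm{\cR_y(\ba)-\ba^*(y)}\le\rho\norm{\ba-\ba^*(y)}
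 \qquad\text{whenever }\norm{\ba-\ba^*(y)}\le r.
 \label{eq:contract}
\end{equation}
Given conditions $y_s$ and integers $K_s\ge1$, put
\[
 \ba^{(s)}=\cR_{y_s}^{K_s}(\ba^{(s-1)}),\qquad
 e_s=\lVert\ba^{(s)}-\ba^*(y_s)\rVert,\qquad
 d_s=\norm{\ba^*(y_s)-\ba^*(y_{s-1})}.
\]
If $e_0\le\rho r$ and every $d_s\le(1-\rho)r$, then all refinements stay in the balls of Eq.~\eqref{eq:contract}, and $e_s\le\rho^{K_s}(e_{s-1}+d_s)$. If also $y_s\to y_*$ in the domain of the family, then $\ba^{(s)}\to\ba^*(y_*)$.
\end{proposition}

\begin{proof}
If $e_{s-1}\le\rho r$, then $\ba^{(s-1)}$ lies within $e_{s-1}+d_s\le r$ of $\ba^*(y_s)$. Applying Eq.~\eqref{eq:contract} $K_s$ times gives $e_s\le\rho^{K_s}(e_{s-1}+d_s)\le\rho r$, and induction proves the first claim. If $y_s\to y_*$, continuity gives $\ba^*(y_s)\to\ba^*(y_*)$ and $d_s\to0$. The finite number $\ell=\limsup e_s$ then satisfies $\ell\le\rho\ell$, so $\ell=0$.
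\end{proof}

\paragraph{One refinement per step.}
If Eq.~\eqref{eq:quadratic} holds on these balls with $C_Lr\le\rho$, then Eq.~\eqref{eq:contract} follows. For $K_s=1$, the anchor and trajectory errors at step $s$ then sum to at most $C_L(e_{s-1}+d_s)^2$.

\end{document}
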